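# Exact Sampling from k-Determinantal Point Processes at Nearly the Cost of the Greedy Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A k-determinantal point process (k-DPP) is a distribution over $k$ points that favors diverse configurations. A cheap substitute draws the points one at a time, in proportion to the posterior variance of a Gaussian process. This greedy scheme works on continuous and high-dimensional domains, but its output generally has the wrong law. We show that the error can be removed entirely at polylogarithmic overhead. For every positive semi-definite kernel of finite trace and rank at least $k$, we give an exact sampler that uses, in expectation, $O(k\log^2k)$ draws from posterior variances, $\tilde O(k^2)$ kernel values and pairwise kernel integrals, and $\tilde O(k^3)$ further operations in exact real arithmetic. These bounds depend on neither the domain nor the spectrum. For an $N\times N$ matrix the expected total cost is $\tilde O(Nk^2)$, where the best previous worst-case bound linear in $N$ that we know of is $\tilde O(Nk^{6.5}+k^{9.5})$. We also prove that a sampler which sees the base measure only through variance draws, without integrals, needs $\Omega(k\log k)$ of them in the worst case, even to be approximately correct.

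## 1 INTRODUCTION

Determinantal point processes (Macchi, 1975) weight a configuration by the determinant of its kernel Gram matrix, so that similar points rarely appear together. Their fixed-size version, the k-DPP (Kulesza and Taskar, 2011), is a natural random design. It comes with error guarantees for tasks such as kernel interpolation (Belhadji et al., 2020), but it is hard to draw. The classical algorithm needs the eigenfunctions of the kernel, which are rarely available on a continuous domain and expensive on a large finite one.

Hennig and Garnett (2016) observed that the posterior variance of many common kernels can be integrated in closed form. One can therefore sample from it by inverse transforms, in any dimension. They proposed $k$ successive draws of this kind as an exact sampler. The scheme turned out to be approximate, and Grosse et al. (2024) analyzed it as a greedy algorithm, proving a $(1-1/e)$ guarantee for an entropy-regularized score. The original question remained: can this inexpensive primitive produce the k-DPP itself, at comparable cost?

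We answer it positively, up to powers of $\log k$. After fixing the setting in §2, we describe the sampler in §3. It first runs the greedy algorithm for $O(k\log k)$ steps to learn a proposal distribution. It then hides the sample in a pool of proposal points and applies coupling from the past to the pool. We also show that a logarithmic overhead is unavoidable if only draws are used. In §4 we bring the arithmetic within logarithmic factors of the greedy algorithm, and §5 compares the result with earlier samplers. All proofs are in the supplementary materials.

## 2 DPPs

Let $(\mathbb X,\mu)$ be a $\sigma$-finite measure space and $\ell(x,y)=\langle\phi_x,\phi_y\rangle$ a kernel, with a measurable feature map into a separable real Hilbert space. We enlarge this space, if necessary, so that infinitely many directions are orthogonal to all features. Assume $\int\ell(x,x)\,d\mu<\infty$, and put
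$$A=\int\phi_x\phi_x^\top\,d\mu(x).$$
Write $e_j(M)$ for the $j$-th elementary symmetric function of the eigenvalues of $M$, and $\mathrm L_{XY}$ for the matrix of kernel values between tuples $X$ and $Y$. For $2\le k\le\operatorname{rank}A$, the k-DPP has density
$$p(X)=\frac{\det \mathrm L_{XX}}{k!\,e_k(A)}\tag{1}$$
with respect to $\mu^{\otimes k}$.

Besides kernel evaluations, we use two primitives.

- A **variance draw** takes a finite design $T$ and a noise covariance $\Sigma\succeq0$. It returns a point whose $\mu$-density is proportional to
$$v_{T,\Sigma}(x)=\ell(x,x)-\mathrm L_{xT}(\mathrm L_{TT}+\Sigma)^{-1}\mathrm L_{Tx}.\tag{2}$$
- A **kernel integral** is $\int\ell(x,x)\,d\mu$ or $G_{ab}=\int\ell(a,x)\ell(x,b)\,d\mu(x)$.

The closed forms of Grosse et al. (2024, §4) provide both. A *greedy step* is a variance draw with $\Sigma=0$ whose result is added to $T$. The greedy algorithm makes $k$ such steps, using $O(k^2)$ kernel values and integrals and $O(k^3)$ further operations.

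We work in exact real arithmetic with uniform random numbers. As usual for exact DPP samplers, a symmetric eigendecomposition of order $\nu$ is charged $O(\nu^3)$ operations. In our bounds, $\tilde O$ hides powers of $\log k$ only.

## 3 EXACT SAMPLING

### 3.1 Motivation

The greedy sequence has density $\det\mathrm L_{XX}/\prod_i Z_i$, where $Z_i$ is the integrated variance after $i$ steps. It differs from (1) because the $Z_i$ depend on the points already chosen.

A Markov chain with stationary law (1) reduces this error. To remove it, one must also detect that the chain has forgotten its starting point. This is difficult when the points interact strongly. We weaken the interaction by placing the $k$ points among many independent ones, so that no single member of the pool matters much.

To quantify this, let $M\succeq0$ be trace class of rank at least $k$, with eigenvalues $\alpha_j$. Let $\Gamma(M)$ have the same eigenvectors and eigenvalues $e_{k-1}(\alpha_{-j})/e_k(\alpha)$, where $\alpha_{-j}$ omits $\alpha_j$. On the null space of $M$ it equals $1/\sigma(M)$, where
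$$\sigma(M)=e_k(M)/e_{k-1}(M).$$
With $\rho_M(z)=\langle z,\Gamma(M)z\rangle$, the matrix determinant lemma and homogeneity give
$$e_k(M+a\,zz^\top)=e_k(M)\bigl(1+a\rho_M(z)\bigr),\qquad \operatorname{tr}\bigl(M\Gamma(M)\bigr)=k.\tag{3}$$

If $M=\sum_iu_iu_i^\top$, then $\rho_M(u_i)$ is the inclusion probability of $i$ in the k-DPP on these vectors. Adding a vector lowers all other inclusion probabilities, while the total stays $k$. The total influence of a vector on the others is thus its own inclusion probability. A good proposal makes that probability small for every possible point.

### 3.2 Method

Below, $C_1$ and $C_2$ are sufficiently large absolute constants.

**The proposal.** Make $m=\lceil C_1k\log k\rceil$ greedy steps, stopping early if the variance integrates to zero. Let $T$ be the resulting design and $P$ the projection onto its features. Define
$$A_T=PAP,\quad Z=\operatorname{tr}A-\operatorname{tr}A_T,\quad \lambda=\max\{\sigma(A_T),Z/k\},\quad B=(A_T+\lambda I)^{-1}.\tag{4}$$
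The proposal $q$ has density proportional to $b(x)=\langle\phi_x,B\phi_x\rangle$. For $\phi_x\neq0$, put $u_x=\phi_x/\sqrt{b(x)}$, so that $\langle u_x,Bu_x\rangle=1$.

**Blocks.** Let $n=4\lceil C_2k\log k\rceil$ and $s=6n\lceil\log n\rceil$. A *pool* $y\in\mathbb X^n$ has $n$ slots and the operator $M(y)=\sum_iu_{y_i}u_{y_i}^\top$. A *block* is the following random map on $k$-tuples of positive determinant.

1. Put the input into $k$ distinct, uniformly random slots. Fill the other slots independently from $q$.
2. For $t=1,\dots,2s$, draw a uniform slot $i$, a candidate $x\sim q$, and a uniform $U\in[0,1]$. Replace $y_i$ by $x$ if $U>\rho_{M(y)}(u_{y_i})$.
3. Select $k$ slots from the finite k-DPP on $u_{y_1},\dots,u_{y_n}$. Return their contents in random order.

The random numbers and draws are generated once and shared by all inputs.

**Certification.** We try to show that a block has the same value on all inputs. Each slot carries a list $V_i$ of possible contents, with repetitions counted. The input slots start with a symbol $\star$, meaning "anything", and the others start with their initial point. A slot is *settled* if its list is a single known point. Let $M^-$ be the sum of $u_yu_y^\top$ over settled slots, and $M^+$ the sum over all known points in all lists.

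Put $\varepsilon=1/7$. At step $t$, with randomness $(i,x,U)$, apply the first rule that fits.

- (a) If $U>\varepsilon$, set $V_i=\{x\}$.
- (b) If $t>s$ and $V_i=\{y\}$, set $V_i=\{x\}$ when $U>\rho_{M^-}(u_y)$, keep $V_i$ when $U\le\rho_{M^+}(u_y)$, and set $V_i=\{y,x\}$ otherwise.
- (c) In all other cases, append $x$ to $V_i$.

These rules are valid as long as
$$\operatorname{rank}M^-\ge k\quad\text{and}\quad\Gamma(M^-)\preceq\varepsilon B.\tag{5}$$
Condition (5) is a finite matrix inequality, yet it controls every point of the domain, including the unknown inputs.

To check it cheaply, split the steps into batches of $n/4$. The *anchors* of a batch are the slots that are not selected during it and that either were last updated by rule (a) or are non-input slots not yet selected. Before each batch, test (5) with the sum over its anchors in place of $M^-$.

Certification fails if a test fails or if a $\star$ survives step $s$. Otherwise the block is *certified* if all slots are settled after step $2s$. Its value is then found by applying step 3 to the known pool.

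**The sampler.** Generate a new proposal and one block, and repeat until a block is certified. Let $X$ be its value. Keep this proposal and generate further blocks. Apply each uncertified block to $X$. At the next certified block, output $X$ *without* applying that block. The last part is the read-once protocol of Wilson (2000).

### 3.3 Guarantees

**Theorem 1.** *For every kernel and base measure as in §2, the sampler terminates almost surely and its output has exactly the law (1). In expectation it uses*

- *$O(k\log^2k)$ variance draws, each with a design of $O(k\log k)$ points;*
- *$\tilde O(k^2)$ kernel values and kernel integrals;*
- *$\tilde O(k^3)$ further operations.*

*The implied constants are absolute. Continuing with the same proposal gives further independent samples within the same bounds.*

The proof is in Appendix 3.1. Exactness holds for any proposal, whose quality affects only the running time. We show that the greedy design yields $B\succeq\Gamma(A)/14$ with good probability, whatever the spectrum. A Chernoff bound for the polynomial $e_k$ then shows that the anchors pass their tests. Finally, the trace identity in (3) forces the lists to shrink geometrically.

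The integrals serve only to construct $B$. If we know a measure $\mu_0$ with $\mu_0\le\mu\le2\mu_0$, we may construct $B$ from $\mu_0$ and access $\mu$ through the $O(k\log^2k)$ draws alone. In that setting the number of draws is optimal up to one logarithm.

**Theorem 2.** *There is $c>0$ with the following property. For every $k$ and every finite bound on the design size, there are a finite domain, a kernel and a measure $\mu_0$ such that the following holds. Suppose an algorithm knows these, and accesses an unknown $\mu$ with $\mu_0\le\mu\le2\mu_0$ only through at most $ck\log k$ variance draws. Then for some such $\mu$, its output is at total variation distance $1-o(1)$ from the k-DPP, as $k\to\infty$.*

The proof is in Appendix 3.2. By Markov's inequality, an exact sampler of this kind needs $\Omega(k\log k)$ draws in expectation. In particular, one cannot repair the greedy algorithm by oversampling by a constant factor and then selecting a subset from the kernel values. Theorem 2 does not cover algorithms that use exact integrals or normalizing constants.

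## 4 EFFICIENT IMPLEMENTATION

### 4.1 Drawing from the Proposal

In an orthonormal basis of the span of the design features, $A_T$ has matrix $\mathrm L_{TT}^{-1/2}G\,\mathrm L_{TT}^{-1/2}$, where $G=(G_{ab})_{a,b\in T}$. The kernel integrals therefore determine (4).

Almost surely, the greedy features are linearly independent and orthogonal to $\ker A$, and there are at least $k$ of them. Hence $G$ is invertible and $\lambda>0$. The Woodbury identity gives
$$\lambda\,b(x)=v_{T,\Sigma}(x),\qquad \Sigma=\lambda\,\mathrm L_{TT}G^{-1}\mathrm L_{TT}.$$
So a draw from $q$ is one variance draw.

Recomputing $e_k$ at every step of a block would cost $\tilde O(k^4)$ in total. However, all vectors that a step can involve are known in advance. Appendix 2 uses this to reduce the cost to $\tilde O(k^3)$.

### 4.2 Matrices, Grids and the Cube

**Corollary 1.** *If the kernel has rank at least $k$, Theorem 1 gives the following expected costs.*

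1. *For an $N\times N$ positive semi-definite matrix, an exact sample takes $\tilde O(Nk)$ entries and $\tilde O(Nk^2)$ operations. Each further sample takes $\tilde O(k^3)$ operations.*
2. *For a product kernel on a regular grid of $N$ points in $D$ dimensions, an exact sample takes $\tilde O(Dk^2N^{1/D}+k^3\log N)$ operations.*
3. *Consider a product kernel on $[0,1]^D$ for which $\ell_d(x,x)$ and $\ell_d(a,x)\ell_d(x,b)$ have closed-form antiderivatives. An exact sample takes $\tilde O(Dk^3)$ operations and $O(Dk\log^2k)$ exact inversions of univariate distribution functions. Each of these functions can be evaluated in $\tilde O(k^2)$ operations.*

Part 3 covers the square-exponential kernel and products of half-integer Matérn kernels, uniformly in the length scales. If the inversions are done by bisection to resolution $N^{-1/D}$, the operation count is within logarithmic factors of the $O(Dk^3\log N)$ of Grosse et al. (2024). We do not analyze the effect of that rounding. Parts 1 and 2 involve no such rounding.

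## 5 RELATED WORK

The greedy sampler is also known as adaptive sampling (Deshpande and Vempala, 2006) and randomly pivoted Cholesky (Chen et al., 2022). It is exact for projection kernels of rank $k$ (Hough et al., 2006). The two residual estimates in Lemma 4 follow Epperly (2026) and the continuous extension by Fang et al. (2026). We include their short proofs to cover our general setting. The proposal is a form of approximate ridge leverage score (Alaoui and Mahoney, 2015).

Dereziński, Warmuth and Hsu (2019) showed that a determinant-weighted independent sample is the union of a determinantal sample and independent points. Such pools underlie distortion-free intermediate sampling (Dereziński, 2019; Dereziński, Calandriello and Valko, 2019; Calandriello et al., 2020). Those methods accept or reject a whole pool at once, which requires a large pool and an accurate approximation of the kernel. Updating one slot at a time lets us work with constant-factor accuracy.

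Markov chains give approximate samples. On finite sets, the down-up walk needs $O(k\log(k/\delta))$ steps for total variation error $\delta$ (Anari et al., 2021), and pool-based chains reduce the cost further (Anari, Liu and Vuong, 2022). Rezaei and Oveis Gharan (2019) prove polynomial mixing on continuous domains.

Coupling from the past is due to Propp and Wilson (1996), and our lists form a bounding chain in the sense of Huber (2004). Decreusefond et al. (2013) apply coupling from the past to DPPs of random size, at a cost that depends on the kernel. Lemma 3 adapts the argument of Ahlswede and Winter (2002) to a hyperbolic polynomial; see Song and Zhang (2020) for other concentration bounds in that setting. Theorem 2 uses moment matching, as in Wu and Yang (2016).

### 5.1 Runtime Comparison

For an $N\times N$ matrix, with $\omega$ the matrix multiplication exponent, the bounds are as follows.

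| Method | Exact | First sample |
|---|---|---|
| Spectral (Kulesza and Taskar, 2011) | yes | $O(N^3)$ |
| DPP-VFX (Dereziński, Calandriello and Valko, 2019) | yes | $\tilde O(Nk^{10}+k^{15})$ |
| $\alpha$-DPP (Calandriello et al., 2020) | yes | $\tilde O(\beta Nk^{6.5}+k^{9.5})$ |
| Anari, Liu and Vuong (2022) | no | $\tilde O(Nk^{\omega-1})$ |
| Greedy | no | $O(Nk^2)$ |
| This paper | yes | $\tilde O(Nk^2)$ |

The factor $\beta\le1$ depends on the matrix and equals $1$ in the worst case. When it is very small, $\alpha$-DPP can be faster than our sampler. On general continuous domains, we know of no earlier exact k-DPP sampler whose number of calls to the primitives of §2 is bounded in terms of $k$ alone.

## 6 CONCLUSION

The operations that make greedy sampling cheap also suffice to sample any k-DPP exactly, at an overhead polylogarithmic in $k$. The result is theoretical: we have not optimized the constants or studied floating-point behavior. It remains open whether the optimal number of draws for exact sampling is $k\log k$ or larger, and whether exact integrals can reduce it to $O(k)$.

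---

# Supplementary Materials

## 1 PSEUDOCODE

```
procedure ExactKDPP(ℓ, μ, k)
    repeat
        B ← proposal (4) from a new greedy design
        F ← new block for B
    until F is certified
    X ← the value of F
    loop
        F ← new block for B
        if F is certified then output X    // stop here for one sample
        X ← F(X)
```

## 2 RUNTIME

**Proposition 1.** *Let a symmetric $\nu\times\nu$ matrix $M$ and vectors $z_1,\dots,z_r$ be given in advance. At step $t$, a procedure receives the affine function $a\mapsto e_k(M+az_tz_t^\top)$, chooses $a_t$, and adds $a_tz_tz_t^\top$ to $M$. All steps can be carried out in $O((r+\nu)\nu^2\log\nu)$ operations.*

*Proof.* Pad $\nu$ to a power of two and process the steps recursively, in groups of $\nu$. A call handles $h$ consecutive steps. It receives the current matrix in an orthonormal basis in which the bandwidth is at most $h$ and its $h$ vectors are supported on the first $h$ coordinates. For $h=\nu$ this is no restriction.

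For $h=1$ the matrix is tridiagonal, and so is its update. The three-term recurrence for the characteristic polynomial gives $e_k$ at $a=0$ and $a=1$ in $O(\nu^2)$ operations.

For $h>1$, treat the two halves in turn, as follows.

1. On a copy of the matrix, rotate the first $h$ coordinates so that the vectors of this half are supported on the first $h/2$. This costs $O(\nu^2h)$ and leaves bandwidth at most $2h$.
2. Reduce the bandwidth to $h/2$ by Givens rotations (Schwarz, 1968). To go from bandwidth $w>h/2$ to $w-1$, annihilate each entry $(j+w,j)$ in turn by rotating coordinates $j+w-1$ and $j+w$, and chase the resulting bulge down the band. Each entry takes $O(\nu/w)$ rotations of cost $O(w)$, so the whole reduction costs $O(\nu^2h)$. No rotation touches the first $h/2$ coordinates, so the vectors are unchanged.
3. Recurse. Then apply the chosen updates to the caller's own matrix. Only its leading $h\times h$ block changes.

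The cost satisfies $c(h)=2c(h/2)+O(\nu^2h)$. Hence $c(\nu)=O(\nu^3\log\nu)$. ∎

**Cost of a block.** The design, input, initial points and candidates together number $\nu=O(k\log^2k)$. From their Gram matrix we obtain coordinates for their span in $O(\nu^3)$ operations. On the orthogonal complement, $B$ and every $\Gamma(M)$ that we need are multiples of the identity, so one extra coordinate represents it. The $O(\log n)$ anchor tests and the final finite k-DPP each cost $O(\nu^3)$.

A step at slot $i$ involves only the initial point and the candidates of that slot. We list these vectors twice, first for queries and then for updates, and apply Proposition 1 to each of $M(y)$, $M^-$ and $M^+$. By (3), the queries give the required values of $\rho$.

If slot $i$ is selected $c_i$ times, the sequence has length $O(\sum_i(c_i+1)^2)$, whose expectation is $O(n\log^2n)$. So certifying and applying a block takes $\tilde O(k^3)$ expected operations, uniformly in the proposal and the input.

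## 3 PROOFS

### 3.1 Exactness and Cost

We use the following classical result.

**Proposition 2** (Gårding, 1959). *Let $f$ be a homogeneous polynomial on a finite-dimensional real space. Suppose $f(E)\ne0$ and $t\mapsto f(tE-W)$ has only real roots for every $W$. Then the $W$ whose roots are all nonnegative form a convex cone. Replacing $E$ by any element whose roots are all positive preserves both real-rootedness and this cone.*

Let $\mathcal P$ be the set of positive semi-definite trace-class operators of rank at least $k$ that vanish on the orthogonal complement of the features.

**Lemma 1.** *For $E\in\mathcal P$ and self-adjoint trace-class $W$, the polynomial $t\mapsto e_k(tE-W)$ has only real roots. The set $\Lambda$ of those $W$ whose roots are all nonnegative is a convex cone. It does not depend on $E$ and contains every positive semi-definite $W$.*

*Proof.* First let the dimension $d$ be finite and $E\succ0$. If $\operatorname{Im}t>0$ and $\operatorname{Im}w\ge0$, then $wI+tE-W$ has positive definite imaginary part and is invertible. So all roots of $w\mapsto\det(wI+tE-W)$ lie in the open lower half-plane. By the Gauss–Lucas theorem, its $(d-k)$-th derivative at $0$ is nonzero. That derivative is $(d-k)!\,e_k(tE-W)$, which proves real-rootedness. The general case follows by approximation in trace norm, because the leading coefficient $e_k(E)$ is positive.

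If $W\succeq0$, then $e_k(tE+W)>0$ for $t>0$, so there is no negative root. If $W\in\mathcal P$, zero is not a root either. The remaining claims follow from Proposition 2, applied to finite-dimensional subspaces. ∎

Write $M\sqsubseteq M'$ if $M'-M\in\Lambda$. This relation is transitive and is implied by $M\preceq M'$. If $M\in\mathcal P$ and $M\sqsubseteq M'$, then the roots of $M'$ relative to $M$ are at least $1$, so $e_k(M')>0$.

**Lemma 2.** *Let $M,M'\in\mathcal P$.*

1. *If $M\sqsubseteq M'$, then $\Gamma(M')\preceq\Gamma(M)$ and $\sigma(M)\le\sigma(M')$.*
2. *$(M+\sigma(M)I)^{-1}\preceq\Gamma(M)\preceq2(M+\sigma(M)I)^{-1}$.*

*Proof.* By (3), $e_k(tM-zz^\top)=e_k(M)\,t^{k-1}(t-\rho_M(z))$. Therefore
$$\rho_M(z)=\min\{t: zz^\top\sqsubseteq tM\}.$$
If $M\sqsubseteq M'$, then $zz^\top\sqsubseteq\rho_M(z)M\sqsubseteq\rho_M(z)M'$. This gives $\rho_{M'}(z)\le\rho_M(z)$. Taking $z$ in the common null space gives the claim about $\sigma$.

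For part 2, an eigenvalue $\gamma_j$ of $\Gamma(M)$ satisfies
$$\frac1{\gamma_j}=\alpha_j+\frac{e_k(\alpha_{-j})}{e_{k-1}(\alpha_{-j})}.$$
The last fraction is either zero or, by part 1, at most $\sigma(M)$. Conversely, $1/\gamma_j\ge\alpha_j$, and $1/\gamma_j\ge\sigma(M)$ because $e_{k-1}(\alpha_{-j})\le e_{k-1}(\alpha)$. ∎

**Lemma 3.** *Let $u_1,\dots,u_r$ be independent copies of a random vector $u$ with $\mathbb E\,uu^\top=E\in\mathcal P$ and $\rho_E(u)\le R$ almost surely. Then $\frac r2E\sqsubseteq\sum_iu_iu_i^\top$ with probability at least $1-k\,e^{-r/(8R)}$.*

*Proof.* For fixed $W$, write
$$\chi_W(t)=\frac{e_k(tE-W)}{e_k(E)}=\prod_{j=1}^k(t-\theta_j),\qquad\Psi(W)=\sum_je^{-\theta_j/R}.$$
Since $e_k$ is affine along rank-one directions, $\chi_{W+auu^\top}=\chi_W-aQ_u$ for a polynomial $Q_u$ that depends linearly on $uu^\top$. Its degree is at most $k-1$, its coefficient of $t^{k-1}$ is $\rho_E(u)$, and $\mathbb EQ_u=\chi_W'$.

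By Lemma 1, $\chi_W-aQ_u$ is real-rooted for all real $a$. So $Q_u/\chi_W$ takes no nonzero real value on the upper half-plane. Unless it vanishes identically, the open mapping theorem shows that its imaginary part has constant sign there. Its poles are then simple and their residues have a common sign. Splitting each residue equally among repeated roots, we obtain
$$\frac{Q_u(t)}{\chi_W(t)}=\sum_j\frac{a_j}{t-\theta_j},\qquad a_j\ge0,\quad\sum_ja_j=\rho_E(u)\le R,\quad\mathbb Ea_j=1.$$

It follows that $\chi_{W+uu^\top}$ is the characteristic polynomial of the $k\times k$ matrix $\Theta+ww^\top$, where $\Theta=\operatorname{diag}(\theta_j)$ and $w_j=\sqrt{a_j}$. Since $\|w\|^2\le R$, we have $e^{-ww^\top/R}\preceq I-(1-e^{-1})ww^\top/R$. The Golden–Thompson inequality gives
$$\mathbb E\,\Psi(W+uu^\top)\le\mathbb E\operatorname{tr}\bigl(e^{-\Theta/R}e^{-ww^\top/R}\bigr)\le\Bigl(1-\frac{1-e^{-1}}R\Bigr)\Psi(W).$$

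Iterate from $\Psi(0)=k$. A root below $r/2$ forces $\Psi>e^{-r/(2R)}$. Markov's inequality and $1-e^{-1}-\frac12>\frac18$ finish the proof. ∎

**Lemma 4.** *The proposal (4) satisfies $\operatorname{tr}(AB)\le2k$. With probability at least $9/10$, it also satisfies $\Gamma(A)\preceq14B$.*

*Proof.* Since $B$ commutes with $P$, Lemma 2 and (3) give
$$\operatorname{tr}(AB)=\operatorname{tr}\bigl(A_T(A_T+\lambda I)^{-1}\bigr)+Z/\lambda\le\operatorname{tr}\bigl(A_T\Gamma(A_T)\bigr)+k=2k.$$

Let $\sigma=\sigma(A)$. Order the eigenvalues $\alpha_j$ of $A$ decreasingly, and put $\tau_i=\sum_{j>i}\alpha_j$. Then
$$k\,e_k(A)=\sum_{|I|=k-1}\prod_{i\in I}\alpha_i\sum_{j\notin I}\alpha_j\ \ge\ e_{k-1}(A)\,\tau_k,$$
so $\tau_k\le k\sigma$.

Let $P_i$ be the projection after $i$ greedy steps, $A_i=(I-P_i)A(I-P_i)$, and $Z_i=\operatorname{tr}A_i$. After an early stop, set $A_i=0$. The $Z_i$ are nonincreasing, and $Z_i\ge\tau_i$ by Ky Fan's principle.

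*Residual trace.* Let $r\ge k$. The first $r$ greedy points $X$ have density $\det\mathrm L_{XX}/\prod_{i<r}Z_i$, and the numerator integrates to $r!\,e_r(A)$. In an increasing tuple of indices, the $i$-th is at least $i$. Hence
$$e_r(A)\le\tau_0\cdots\tau_{k-1}\,\frac{\tau_k^{r-k}}{(r-k)!}.$$
On the event $Z_r>3k\sigma$, the denominator of the density is at least $\tau_0\cdots\tau_{k-1}(3k\sigma)^{r-k}$. Therefore
$$\Pr(Z_r>3k\sigma)\le r^k\,3^{-(r-k)}\le1/20$$
for a suitable $r=O(k\log k)$.

*Residual norm.* Let $f(t)=\max\{t-\sigma,0\}$. A greedy step compresses $A_i$ to the orthogonal complement of a unit vector $\xi$ with $\mathbb E\,\xi\xi^\top=A_i/Z_i$. Jensen's inequality in an eigenbasis of the compression gives
$$\operatorname{tr}f(A_{i+1})\le\operatorname{tr}f(A_i)-\langle\xi,f(A_i)\xi\rangle.$$
Also $\operatorname{tr}(A_if(A_i))\ge\sigma\operatorname{tr}f(A_i)$. So once $Z_i\le3k\sigma$, each step multiplies the expectation of $\operatorname{tr}f(A_i)$ by at most $1-1/(3k)$.

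This quantity starts at no more than $3k\sigma$. After $\lceil3k\log(60k)\rceil$ further steps, its expectation is at most $\sigma/20$. For large $C_1$, Markov's inequality shows that with probability at least $9/10$,
$$Z\le3k\sigma\quad\text{and}\quad\|(I-P)A(I-P)\|\le2\sigma.$$

*Comparison.* The eigenvalues of $A_T$ are termwise at most those of $A$, so Lemma 2 gives $\sigma(A_T)\le\sigma$. On the event above, this yields $\lambda\le3\sigma$. Writing $Pz=z-(I-P)z$ gives $A_T\preceq2A+4\sigma I$. Thus $B^{-1}\preceq7(A+\sigma I)$, and Lemma 2 gives $\Gamma(A)\preceq14B$. ∎

Call $B$ *accurate* if $\operatorname{tr}(AB)\,\Gamma(A)\preceq56k\,B$. By Lemma 4, the proposal is accurate with probability at least $9/10$. This remains true when it is built from a measure $\mu_0$ with $\mu_0\le\mu\le2\mu_0$, since passing to $\mu$ at most doubles the trace and can only decrease $\Gamma$.

**Lemma 5.** *For any proposal, a block applied to an independent input with law $p$ returns an output with law $p$. A certified block is a constant map.*

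*Proof.* Let $J$ be the ordered tuple of input slots. After step 1, the pair $(J,y)$ has a density with respect to counting measure and $q^{\otimes n}$ that is proportional to
$$\frac{\det\mathrm L_{y_Jy_J}}{\prod_{j\in J}b(y_j)}=\det\bigl(\langle u_{y_i},u_{y_j}\rangle\bigr)_{i,j\in J}.$$
Call this joint law $\Pi$. Given $y$, the tuple $J$ is a randomly ordered finite k-DPP. By Cauchy–Binet and (3),
$$\Pi(i\notin J\mid y)=\frac{e_k\bigl(M(y)-u_{y_i}u_{y_i}^\top\bigr)}{e_k(M(y))}=1-\rho_{M(y)}(u_{y_i}).$$

An update of slot $i$ is therefore equivalent to redrawing $J$ given $y$, and then redrawing $y_i$ from $q$ if $i\notin J$. Both operations preserve $\Pi$. Step 3 redraws $J$ and returns $y_J$, which has law $p$. For any input, a point is removed only if the remaining ones have rank at least $k$, so the block is always well defined.

Now suppose the block is certified. The anchor operator is at most $M^-$ throughout its batch, so Lemma 2 shows that (5) holds at every step. We show by induction that, for every input, each $y_i$ is in $V_i$ or is covered by a $\star$.

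The induction hypothesis gives $M^-\preceq M(y)$, and so
$$\rho_{M(y)}(u_{y_i})\le\rho_{M^-}(u_{y_i})\le\varepsilon\langle u_{y_i},Bu_{y_i}\rangle=\varepsilon.$$
This justifies rule (a). After step $s$ no $\star$ remains, so also $M(y)\preceq M^+$. Lemma 2 then justifies rule (b). Rule (c) retains both possible outcomes. The final pool, and hence the output, is the same for all inputs. ∎

**Lemma 6.** *If $B$ is accurate, a block is certified with probability at least $9/10$.*

*Proof.* Put $R=56k$ and $E=\mathbb E_{x\sim q}\,u_xu_x^\top=A/\operatorname{tr}(AB)$. Accuracy means that $\Gamma(E)\preceq RB$, so $\rho_E(u_x)\le R$. Take $C_2$ large enough that $n\ge56R$.

*The tests.* Fix a batch and condition on the input slots and all slot selections. A slot can fail to be an anchor in three ways:

- it is one of the $k\le n/4$ input slots;
- it is one of the at most $n/4$ slots selected in the batch;
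- its latest update had $U\le\varepsilon$.

The number of slots of the third kind is dominated by a $\mathrm{Bin}(n,1/7)$ variable. By Hoeffding's inequality, it exceeds $n/4$ with probability at most $e^{-n/50}$. Otherwise there are at least $n/4$ anchors.

Which draws serve as anchors depends only on the slots and the uniform variables. Given these, the anchor contents are independent draws from $q$. By Lemma 3, their operator $M_a$ satisfies $\frac n8E\sqsubseteq M_a$, except with probability $ke^{-n/(32R)}$. In that case $M_a$ has rank at least $k$, and
$$\Gamma(M_a)\preceq\frac8n\Gamma(E)\preceq\frac{8R}nB\preceq\varepsilon B,$$
so the test passes. There are $48\lceil\log n\rceil$ batches.

*The unknown inputs.* Rule (a) removes a $\star$. Some $\star$ survives $s$ steps with probability at most $k(1-\frac6{7n})^s\le kn^{-5}$.

*Contraction.* The anchor tests look ahead within a batch, so consider instead the list process that ignores them. Stop it when (5) fails or when a $\star$ survives step $s$. It agrees with certification whenever all tests pass.

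Let $\mathcal D$ be the multiset of entries in unsettled lists, and $d=|\mathcal D|$. At a step $t>s$ before stopping, the trace identity in (3) holds for both $M^-$ and $M^+$. Hence
$$\sum_{y\text{ settled}}\bigl(\rho_{M^-}(u_y)-\rho_{M^+}(u_y)\bigr)=k-\Bigl(k-\sum_{z\in\mathcal D}\rho_{M^+}(u_z)\Bigr)\le\varepsilon d.\tag{6}$$

The three rules contribute to the expected change in $d$ as follows.

- Rule (a) contributes $-(1-\varepsilon)d/n$.
- Rule (b) adds two entries whenever it unsettles a slot. By (6), it contributes at most $2\varepsilon d/n$.
- Rule (c) adds one entry to one of at most $d/2$ unsettled slots. It contributes at most $\varepsilon d/(2n)$.

For $\varepsilon=1/7$, the sum is at most $-d/(2n)$. At step $s$ we have $d\le n+s$. So the process reaches step $2s$ with $d>0$ with probability at most $(n+s)e^{-s/(2n)}\le(n+s)n^{-3}$.

Altogether, certification fails with probability at most
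$$48\lceil\log n\rceil\bigl(e^{-n/50}+ke^{-n/(32R)}\bigr)+kn^{-5}+(n+s)n^{-3}.$$
This is below $1/10$ for large $C_2$. ∎

**Proof of Theorem 1.** Let $a(B)$ be the probability that a block for $B$ is certified. Lemmas 4 and 6 give $\mathbb E\,a(B)\ge4/5$. The first loop therefore ends after at most $5/4$ rounds in expectation.

Condition on the retained proposal, for which $a=a(B)>0$. Let $p_0$ be the law of the value of a block given that it is certified. Let $Q$ be the transition kernel of a block given that it is not. Certification does not depend on the input, so Lemma 5 gives $p=ap_0+(1-a)pQ$. Iterating,
$$p=\sum_{j\ge0}a(1-a)^j\,p_0Q^j.$$
The sampler starts from $p_0$ and applies exactly $j$ uncertified blocks with probability $a(1-a)^j$. Its output thus has law $p$.

The block that triggers the output has a value with law $p_0$, independent of that output. Later outputs are therefore independent with law $p$. This holds given $B$, and hence also unconditionally.

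The law of the retained proposal is weighted by $a(B)$. The expected number of blocks per output is consequently
$$\frac{\mathbb E\bigl[a(B)\cdot a(B)^{-1};\ a(B)>0\bigr]}{\mathbb E\,a(B)}\le\frac54.$$
A proposal takes at most $m$ variance draws, $O(m^2)$ kernel values and integrals, and $O(m^3)$ operations. A block takes at most $n+2s=O(k\log^2k)$ variance draws. By Appendix 2, it also takes $\tilde O(k^2)$ kernel values and $\tilde O(k^3)$ expected operations. Whether a block is generated depends only on earlier randomness, so these expectations multiply. ∎

**Proof of Corollary 1.** For a matrix, the greedy steps read the diagonal and at most $m$ columns. Cholesky updates, the matrix $G$ and all values $b(x)$ cost $O(Nm^2)$. An alias table then gives draws from $q$ in constant time.

For a product kernel, (2) is a linear combination of $O(m^2)$ products of univariate functions. Draw the coordinates in order, as in Grosse et al. (2024, §4.2). Maintaining prefix and suffix products costs $O(Dm^2)$ per draw. Each conditional distribution function is then a sum of $O(m^2)$ univariate antiderivatives, which proves part 3.

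On a grid, replace the antiderivatives by partial sums, tabulated in $O(Dm^2N^{1/D})$ operations per proposal. Bisection is then exact and takes $O(\log N)$ evaluations per draw. Since $D=O(\log N)$, part 2 follows. ∎

### 3.2 The Lower Bound

**Proof of Theorem 2.** Let $k$ be large, $r=2\lfloor(\log k)/40\rfloor$ and $t=12c\log k$.

*The instances.* Draw $I\in\{0,\dots,r\}$ with probability proportional to $\binom rIe^{t(1+I/r)}$. Set $\theta=1+I/r$ and $\zeta=(-1)^I$. Let $(\theta_j,\zeta_j)$, for $j=1,\dots,k$, be independent copies of $(\theta,\zeta)$.

The domain consists of $\{1,\dots,k\}$ and $N_0$ further points, and $\ell$ is the identity kernel. Point $j$ has mass $\theta_j$. The further points share equally a total mass
$$\kappa=k\,\mathbb E[1/(1+\theta)]\in[k/3,k/2].$$
Let $\mu_0$ be the measure with all $\theta_j=1$. Take $N_0$ large, and at least twice the permitted design size.

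*Reduction to counts.* Every permitted variance lies in $[0,1]$ and equals $1$ off the design. Its integral is therefore at least $k/6$.

Run a Poisson process of intensity $\mu$ per unit time. Answer each variance draw by reading successive arrivals and accepting $x$ with probability $v_{T,\Sigma}(x)$. Each answer takes an exponential time of mean at most $6/k$. With probability $1-o(1)$, all answers are complete by time $t$.

Up to time $t$, the process depends on the $\theta_j$ only through independent counts $K_j\sim\mathrm{Poisson}(t\theta_j)$. At a cost of $o(1)$ in total variation, we may thus assume that the output set $S$ is a function of these counts and independent randomness.

*The counts hide the signs.* Given $K_j=h$, the posterior of $I_j$ is proportional to $\binom rI(1+I/r)^h$. An $r$-th finite difference annihilates polynomials of degree below $r$. So $\zeta_j$ is a fair sign whenever $h<r$.

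Moreover, $\Pr(K_j\ge r)\le(2et/r)^r=o(1/k)$ if $c$ is small enough. With probability $1-o(1)$, the signs are therefore independent and fair given the counts and $S$.

*The target depends on the signs.* Put $\gamma=\mathbb E[\zeta/(1+\theta)]$. We use the identity
$$\frac{e^{t\theta}}{1+\theta}=e^{-t}\int_{-t}^\infty e^{-w(1+\theta)}\,dw.$$
The normalizing constant of the prior is at most $2^re^{2t}$, and $r$ is even. Hence
$$\gamma\ \ge\ 2^{-r}e^{-3t}\int_{-t}^\infty e^{-2w}\bigl(1-e^{-w/r}\bigr)^r\,dw\ \ge\ e^{-3t-4r-2}\ \ge\ k^{-1/4}.$$
The second inequality keeps only $w\in[r,r+1]$, and the third holds for small $c$ and large $k$.

*A distinguishing statistic.* Define
$$W(S)=\sum_{j=1}^k\zeta_j\Bigl(\mathbf 1\{j\notin S\}-\frac1{1+\theta_j}\Bigr).$$
For the algorithm's output, the fair signs give $\sum_j\zeta_j\mathbf 1\{j\notin S\}=O(\sqrt k)$ in probability. Also $\sum_j\zeta_j/(1+\theta_j)=\gamma k+O(\sqrt k)$ in probability. Since $\gamma k\ge k^{3/4}$, we get $|W(S)|>k^{2/3}$ with probability $1-o(1)$.

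The k-DPP is obtained by including each point $x$ independently with probability $\mu(x)/(1+\mu(x))$ and conditioning on size $k$. Before conditioning, Hoeffding's inequality gives
$$\Pr(|W|>k^{2/3})\le2e^{-2k^{1/3}}.$$

It remains to bound the probability of size $k$. This event occurs when the number of further points included equals the number of points $j\le k$ omitted. For a set of $(\theta_j)$ of probability $1-o(1)$, the latter number is within $2k^{0.55}$ of $\kappa$ with probability at least $1/2$. The former is independent of it and tends to a $\mathrm{Poisson}(\kappa)$ variable as $N_0\to\infty$. For large $N_0$, it takes each value in that range with probability $e^{-O(k^{0.1})}$.

Conditioning thus multiplies probabilities by at most $e^{O(k^{0.1})}$, and under the k-DPP we have $|W|\le k^{2/3}$ with probability $1-o(1)$. The total variation distance, averaged over the instances, tends to $1$. Some instance attains at least this average. ∎
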